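# AN ITERATED-LOGARITHM LAW FOR THE MESSAGE LENGTH OF FEDERATED KERNEL k-MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated kernel k-means algorithm built on stochastic proximal gradient descent, users upload vectors of length $D+r_t$. Here $D$ is the number of random features per iteration and $r_t$ is the rank of the current iterate. The claim that this length does not depend on the number of samples $N$ rests on the observation that $r_t$ appears bounded. This paper determines how far that claim can be taken. The setting is the Gaussian kernel with random Fourier features, exact eigenvalue shrinkage, step size $1/t$ or $2/(t+1)$, and threshold $\theta N$ for a fixed $\theta\in(0,1)$. Let $c(\theta)=-1/\ln(1-\theta)$. Four results are proved: 1) on every dataset, $r_t$ has a doubly exponential tail, so the peak rank over $T$ iterations is at most $(c(\theta/2)+o(1))\ln\ln T$ with high probability; 2) for i.i.d. data from any fixed distribution with finite second moment and finite logarithmic energy, with $D$ fixed and $N/\ln\ln T\to\infty$, the peak rank is at least $(c(\theta)-o(1))\ln\ln T$ with high probability; 3) in the same regime, an explicit distribution on the real line attains the upper constant $c(\theta/2)$; 4) on any fixed dataset with no integer relation among its points, the rank almost surely reaches $N/4$ infinitely often. The upper bound needs no eigengap. It follows from a convergence theorem that holds on every window of iterations, however late the window starts.

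## 1 INTRODUCTION

Kernel k-means can be solved approximately by running linear k-means on the top eigenvectors of the kernel matrix $\mathbf K$. When the samples stay on users' devices, these eigenvectors must be found through short messages. The federated algorithm of Anonymous (n.d.), called FK k-means, does so with distributed stochastic proximal gradient descent (DSPGD). Each iteration averages $D$ new random features into a low-rank matrix and then shrinks its eigenvalues. A communication efficient mechanism (CEM) implements the iteration with uploads of length $D+r_t$, where $r_t$ is the rank of that matrix.

The message length is therefore only as well understood as the rank. The analysis of FK k-means relies on experiments in which $r_t$ levels off within a short run. The difficulty is older than that work. Zhang et al. (2015) left an explicit rank bound for stochastic proximal gradient descent as an open issue, and Arora et al. (2013) met the same obstacle for a related method. Three questions arise: 1) how large the rank can become during a run of $T$ iterations; 2) whether any growth is real on ordinary data; 3) whether a bound independent of both $N$ and $T$ is possible.

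For the first question, the ordered eigenvalues are viewed as queues that share a bounded inflow. A rank of $r$ forces one of the first few queues to have been nonempty for a time exponential in $r$. Such a long busy period is then shown to be exponentially unlikely. This second step is the main difficulty. The iterates do not commute with the features, and the known $O(1/T)$ convergence rate says nothing about short windows late in the run. A convergence theorem for every window is proved to fill this gap. Together the two steps give a doubly exponential tail.

For the second question, a sequence of features is constructed that adds one positive eigenvalue at a time, starting from any state. The sequence occurs by chance within $T$ iterations if the target rank is a suitable multiple of $\ln\ln T$. This works for a broad class of data distributions, including every distribution with a bounded density and a finite second moment. For one explicit distribution it matches the upper bound, including the leading constant.

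For the third question, the same construction is applied to a fixed dataset. If the points satisfy no integer relation, the rank returns to at least $N/4$ infinitely often.

In summary, for random Fourier features of the Gaussian kernel and a threshold $\theta N$, the expected message length at each iteration is at most $D+34/\theta$. This proves the claimed independence of $N$ in expectation. The longest message, however, can have length

$$D+\frac{(1+o(1))\ln\ln T}{-\ln(1-\theta/2)},$$

and this is the exact worst case. All results assume that the shrinkage is computed exactly. The lower bounds concern DSPGD, not arbitrary protocols.

## 2 RELATED WORK

### 2.1 Stochastic Kernel PCA and Rank Control

The centralized iteration is due to Zhang et al. (2016), who proved its $O(1/T)$ convergence rate. Anonymous (n.d.) distributed it and expressed its communication cost in terms of $r_t$. For related convex relaxations, the rank has been controlled by a hard cap (Arora et al., 2013), by regularization (Mianjy & Arora, 2018), and by mini-batches under an eigengap assumption (Arora & Marinov, 2019; Garber, 2020). In contrast, the upper bound here applies to the unmodified iteration, with any batch size, no warm start and no eigengap, and it comes with a matching lower bound.

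### 2.2 Lossy Counting

If all features are equal multiples of coordinate vectors, DSPGD with step size $1/t$ keeps one counter per coordinate and lowers all counters after each batch. This is Lossy Counting (Manku & Motwani, 2002). For error $\epsilon$ and stream length $n$, Manku and Motwani proved a worst-case bound of $\epsilon^{-1}\log(\epsilon n)$ counters and an expected bound of $O(1/\epsilon)$ on i.i.d. streams. Their work is the closest precedent, and Lemma 3 below adapts their worst-case counting argument to eigenvalues. The same passage from counters to eigenvalues underlies Frequent Directions (Liberty, 2013), which adapts the shrinkage to keep the rank fixed. We know of no earlier iterated-logarithm law for the peak rank, even in the diagonal case.

### 2.3 Proximal Iterations and Martingales

Lemma 1 is a discrete form of the regularization inequality for convex gradient flows (Brezis, 1973; see also Güler, 1991). Lemma 2 uses the hyperbolic cosine method of Pinelis (1994). Both are proved here for completeness. Comparing windows of different lengths is familiar from last-iterate analysis (Shamir & Zhang, 2013). In this paper the comparison is applied to the velocity of the iteration, which gives a bound that does not depend on where the window lies.

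## 3 PRELIMINARY

For a symmetric matrix $\mathbf A$, let $\mathbf A_+$ be obtained by replacing its negative eigenvalues with zero. This map is the projection onto the positive semidefinite cone, so it is nonexpansive in $\|\cdot\|_F$, and $\mathbf A_+\succeq\mathbf A$. The orthogonal projector onto a subspace $U$ is denoted by $\mathbf P_U$.

Given a threshold $\lambda>0$, DSPGD starts from $\mathbf Z_0=\mathbf 0$ and computes

$$\mathbf Z_t=\big((1-\eta_t)\mathbf Z_{t-1}+\eta_t(\boldsymbol\xi_t-\lambda\mathbf I)\big)_+,\qquad \boldsymbol\xi_t=\frac1D\sum_{l=1}^D\mathbf a_{t,l}\mathbf a_{t,l}^\top. \tag{1}$$

Its target is $\mathbf Z^*=(\mathbf K-\lambda\mathbf I)_+$. Define

$$r_t=\operatorname{rank}\mathbf Z_t,\qquad R_T=\max_{t\le T}r_t.$$

Under CEM, every Lanczos step of iteration $t+1$ makes each user upload $D+r_t$ numbers. The number of Lanczos steps is not studied here.

The step size is $\eta_t=w_t/W_t$, where $W_t=\sum_{s\le t}w_s$ and either $w_t=1$ or $w_t=t$. The first choice gives $\eta_t=1/t$, as in the pseudocode of FK k-means. The second gives $\eta_t=2/(t+1)$. This is the schedule $2/t$ of its convergence theorem with the first iteration removed, since that schedule erases its first iteration. All results cover both choices. In both, the weights are nondecreasing and

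$$W_t-W_s\ge w_t(t-s)/2\qquad(0\le s<t). \tag{2}$$

The upper bounds need only the following condition.

**Condition A.** The vectors $\mathbf a_{t,l}$ are i.i.d. copies of a vector $\mathbf a$ with $\mathbb E\,\mathbf a\mathbf a^\top=\mathbf K$ and $\|\mathbf a\|^2\le\kappa\lambda$, where $\kappa\ge2$ and $\lambda$ are fixed before the run.

Write $q=\kappa/(\kappa-1)$. Then $q\le2$ and $e\le q^\kappa\le4$.

The lower bounds use samples $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, the kernel $K_{ij}=\exp(-\gamma\|\mathbf x_i-\mathbf x_j\|^2)$, and the random Fourier features (Rahimi & Recht, 2008)

$$\mathbf a(\boldsymbol\omega,b)=\big(\sqrt2\cos(\boldsymbol\omega^\top\mathbf x_i+b)\big)_{i=1}^N,\qquad \boldsymbol\omega\sim\mathcal N(\mathbf 0,2\gamma\mathbf I),\quad b\sim\mathrm{Unif}[0,2\pi). \tag{3}$$

For $\lambda\le N$, these features satisfy Condition A with $\kappa=2N/\lambda$. The bandwidth rule of FK k-means is $\gamma=N^2/(2\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2)$.

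## 4 RANK DYNAMICS OF DSPGD

### 4.1 Eigenvalues as Queues

Rescale so that $\lambda=1$, and set $\mathbf S_t=W_t\mathbf Z_t$. Then (1) becomes

$$\mathbf S_t=\big(\mathbf S_{t-1}+w_t(\boldsymbol\xi_t-\mathbf I)\big)_+. \tag{4}$$

Let $\sigma_j(t)$ be the $j$-th largest eigenvalue of $\mathbf S_t$. Adding $w_t\boldsymbol\xi_t\succeq\mathbf 0$ to $\mathbf S_{t-1}$ raises its $j$-th eigenvalue by some amount $w_tf_j(t)\ge0$. These increases sum to the added trace. Hence

$$\sigma_j(t)=\big(\sigma_j(t-1)+w_t(f_j(t)-1)\big)_+,\qquad f_j(t)\ge0,\qquad\sum_jf_j(t)\le\kappa. \tag{5}$$

The rank is thus the number of nonempty queues in a system where each queue drains at rate 1 and the total inflow is at most $\kappa$.

The constant $q$ has a simple interpretation. Suppose that several queues stand at height $\ell$. Raising a new queue to their level takes time at least $\ell/\kappa$, by which point the level has dropped to $\ell/q$. Each extra unit of rank therefore multiplies the required preparation time by $q$.

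### 4.2 A Distribution That Attains the Worst Case

To attain the upper bound, the features must point in many nearly orthogonal directions while having nearly the largest possible norm. Let $\mu_*$ be the law of

$$x=\pi\sum_{j\ge1}B_j2^{-j^2}\in\mathbb R, \tag{6}$$

where the $B_j$ are independent fair bits. For large $j$, the number $2^{j^2}x$ is close to $\pi B_j$ modulo $2\pi$. Sums of these frequencies therefore turn the cosines in (3) into approximate Walsh functions of the bits.

## 5 THEORETICAL ANALYSIS

Convergence on windows is established in Section 5.1 and is used in Section 5.2 to bound the rank. The matching lower bound is given in Section 5.3. Unlimited runs on a fixed dataset are treated in Section 5.4.

### 5.1 Convergence on Every Window

**Theorem 1.** *Assume Condition A. For all integers $0\le s<t$ and all $y\ge1$, with probability at least $1-2e^{-y}$,*

$$\left\|\frac{W_t\mathbf Z_t-W_s\mathbf Z_s}{W_t-W_s}-\mathbf Z^*\right\|_F\le37\kappa\lambda\sqrt{\frac{w_t\,y}{D(W_t-W_s)}}.$$

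The case $s=0$ recovers the $O(1/T)$ rate for the squared error. For step size $1/t$, the right side depends only on the window length $t-s$. Subtracting two of the usual error bounds would instead give an error of order $\sqrt t/(t-s)$, which is useless on windows shorter than $\sqrt t$. The proof is in Appendix A.

### 5.2 Upper Bound on the Message Length

**Theorem 2.** *Assume Condition A. For every $t\ge1$ and $r\ge0$,*

$$\Pr(r_t\ge r)\le3\exp(-2^{-21}q^r).$$

*Consequently $\mathbb E\,r_t\le17\kappa$ for every $t$. Moreover, for every $\rho\in(0,1)$, with probability at least $1-\rho$,*

$$R_T\le\frac{\ln\ln(3T/\rho)}{\ln q}+15\kappa.$$

The bounds depend on the data only through $\kappa$. They do not involve $D$ or any eigengap. For the features (3) with $\lambda=\theta N$, one has $\kappa=2/\theta$, so the expected message length is at most $D+34/\theta$. The numerical constants are not optimized, but the base $q$ is optimal by Theorem 3. The proof is in Appendix B.

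### 5.3 Lower Bound on the Message Length

**Definition 1.** A distribution $\mu$ on $\mathbb R^d$ is *regular* if $\mathbb E\|\mathbf x\|^2<\infty$ and its logarithmic energy $\mathbb E\max\{0,-\ln\|\mathbf x-\mathbf x'\|\}$ is finite, where $\mathbf x,\mathbf x'$ are independent samples from $\mu$.

Every distribution with a bounded density and a finite second moment is regular. So is $\mu_*$: two samples first differ in bit $j$ with probability $2^{-j}$, and they are then at least $2^{-j^2}$ apart.

**Theorem 3.** *Fix $D\ge1$, $\theta\in(0,1)$ and a regular distribution $\mu$, and let $c(\theta)=-1/\ln(1-\theta)$. Draw $N=N(T)$ independent samples from $\mu$, where $N/\ln\ln T\to\infty$. Run (1) with the features (3) and $\lambda=\theta N$, with $\gamma$ either a positive constant or given by the bandwidth rule. Then:*

*1) For every $\epsilon>0$, with probability tending to one as $T\to\infty$,*

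$$c(\theta)-\epsilon\le\frac{R_T}{\ln\ln T}\le c(\theta/2)+\epsilon.$$

*2) If $\mu=\mu_*$, then $R_T/\ln\ln T\to c(\theta/2)$ in probability.*

The peak rank thus has order $\ln\ln T$ for every regular distribution, and the leading constant in Theorem 2 cannot be lowered. This growth is not caused by the target, since $\operatorname{Tr}\mathbf K=N$ implies $\operatorname{rank}\mathbf Z^*<1/\theta$. It is slow enough to be consistent with the flat rank curves seen in short experiments. The proof is in Appendix C.

### 5.4 Unlimited Runs on a Fixed Dataset

**Theorem 4.** *Suppose that $\sum_ik_i\mathbf x_i\ne\mathbf 0$ for every nonzero $\mathbf k\in\mathbb Z^N$. Run (1) with the features (3), any $\gamma>0$, any $D\ge1$, and a threshold $\lambda\in(0,N]$ that may depend on $\boldsymbol\xi_1$. Almost surely,*

$$r_t\ge\Big(1-\frac{\lambda}{2N}\Big)^2N\ge\frac N4\qquad\text{for infinitely many }t.$$

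The hypothesis holds almost surely for i.i.d. samples from any distribution without atoms. The theorem also covers the threshold used in the experiments of FK k-means, the $(k+2)$-th eigenvalue from the first iteration, whenever that value is positive. On such data, no bound on the message length that holds at all times can be sublinear in $N$. The proof is in Appendix D.

## 6 CONCLUSION

The message length of DSPGD with CEM was analyzed under exact shrinkage. With random Fourier features and a threshold proportional to $N$, it is independent of $N$ in expectation and has a doubly exponential tail. Its peak over $T$ iterations grows as $\ln\ln T$ on regular data with enough samples, and the worst-case leading constant was found exactly. For a given distribution with a density, the constant has only been located between $c(\theta)$ and $c(\theta/2)$. Its exact value and the effect of inexact Lanczos steps remain open.

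## REFERENCES

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review, n.d.

R. Arora, A. Cotter, and N. Srebro. Stochastic optimization of PCA with capped MSG. In *NeurIPS*, 2013.

R. Arora and T. V. Marinov. Efficient convex relaxations for streaming PCA. In *NeurIPS*, 2019.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

D. Garber. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. In *COLT*, 2020.

O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2), 1991.

E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, 2002.

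P. Mianjy and R. Arora. Stochastic PCA with $\ell_2$ and $\ell_1$ regularization. In *ICML*, 2018.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS 20*, 2008.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Stochastic proximal gradient descent for nuclear norm regularization. arXiv:1511.01664, 2015.

L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Stochastic optimization for kernel PCA. In *AAAI*, 2016.

## A PROOF OF THEOREM 1

In this appendix $\lambda=1$, all matrix norms are Frobenius norms, and $\mathbf G=\mathbf K-\mathbf I$, so that $\mathbf Z^*=\mathbf G_+$. The recursion (4) is compared with its noiseless version

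$$\mathbf Y_\tau=(\mathbf Y_{\tau-1}+w_\tau\mathbf G)_+,\qquad\mathbf v_\tau=(\mathbf Y_\tau-\mathbf Y_{\tau-1})/w_\tau. \tag{7}$$

The matrix $\mathbf v_\tau$ is called the velocity.

Call a pair of symmetric matrices $(\mathbf X,\mathbf u)$ *admissible* if $\mathbf X\succeq\mathbf 0$, $\mathbf u\succeq\mathbf G$ and $\langle\mathbf X,\mathbf u-\mathbf G\rangle=0$. Each pair $(\mathbf Y_\tau,\mathbf v_\tau)$ is admissible, because $w_\tau(\mathbf v_\tau-\mathbf G)=(-\mathbf Y_{\tau-1}-w_\tau\mathbf G)_+$. Every admissible pair satisfies

$$\langle\mathbf u,\mathbf Y-\mathbf X\rangle\ge\langle\mathbf G,\mathbf Y-\mathbf X\rangle\qquad\text{for all }\mathbf Y\succeq\mathbf 0. \tag{8}$$

Also $\langle\mathbf u-\mathbf Z^*,\mathbf Z^*\rangle=\langle\mathbf u-\mathbf G,\mathbf Z^*\rangle\ge0$, and hence

$$\|\mathbf u\|^2\ge\|\mathbf Z^*\|^2+\|\mathbf u-\mathbf Z^*\|^2. \tag{9}$$

**Lemma 1.** *Run (7) from $\mathbf Y_0\succeq\mathbf 0$ for $n\ge1$ steps with any positive weights of total $L$. For every admissible $(\mathbf X,\mathbf u)$,*

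$$\|\mathbf Y_n-\mathbf X-L\mathbf u\|^2+L^2\|\mathbf v_n\|^2\le L^2\|\mathbf u\|^2+\|\mathbf Y_0-\mathbf X\|^2.$$

*Proof.* Applying (8) to $(\mathbf Y_\tau,\mathbf v_\tau)$ at the point $\mathbf Y_{\tau-1}$ gives $\|\mathbf v_\tau\|^2\le\langle\mathbf G,\mathbf v_\tau\rangle$. For $\tau\ge2$, applying it to $(\mathbf Y_{\tau-1},\mathbf v_{\tau-1})$ at the point $\mathbf Y_\tau$ gives $\langle\mathbf G,\mathbf v_\tau\rangle\le\langle\mathbf v_{\tau-1},\mathbf v_\tau\rangle$. Thus $\|\mathbf v_\tau\|$ is nonincreasing.

Put $g_\tau=\langle\mathbf G,\mathbf X-\mathbf Y_\tau\rangle$. Then $g_{\tau-1}-g_\tau=w_\tau\langle\mathbf G,\mathbf v_\tau\rangle\ge w_\tau\|\mathbf v_n\|^2$, so

$$g_\tau\ge g_n+\|\mathbf v_n\|^2\sum_{l>\tau}w_l.$$

By (8) for $(\mathbf Y_\tau,\mathbf v_\tau)$ at the point $\mathbf X$,

$$\begin{aligned}\|\mathbf Y_{\tau-1}-\mathbf X\|^2&=\|\mathbf Y_\tau-\mathbf X\|^2+2w_\tau\langle\mathbf v_\tau,\mathbf X-\mathbf Y_\tau\rangle+w_\tau^2\|\mathbf v_\tau\|^2\\&\ge\|\mathbf Y_\tau-\mathbf X\|^2+2w_\tau g_\tau+w_\tau^2\|\mathbf v_n\|^2.\end{aligned}$$

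Summing over $\tau$ and using $\sum_\tau(w_\tau^2+2w_\tau\sum_{l>\tau}w_l)=L^2$ yields

$$\|\mathbf Y_0-\mathbf X\|^2\ge\|\mathbf Y_n-\mathbf X\|^2+2Lg_n+L^2\|\mathbf v_n\|^2.$$

Finally, $g_n\ge-\langle\mathbf u,\mathbf Y_n-\mathbf X\rangle$ by (8). Completing the square proves the lemma. □

**Lemma 2.** *Fix $s<t$ and start (7) at $\mathbf Y_s=\mathbf S_s$. Let $V=\sum_{s<\tau\le t}w_\tau^2$. For every $y>0$,*

$$\Pr\big(\|\mathbf S_t-\mathbf Y_t\|^2>4\kappa^2Vy/D\big)\le2e^{-y}.$$

*Proof.* Let $\zeta>0$. Let $\boldsymbol\Delta$ be a fixed matrix of norm $a$, and let $\mathbf E$ be a centered random matrix with $\|\mathbf E\|\le b$. Then

$$\|\boldsymbol\Delta+\mathbf E\|^2\le a^2+b^2+2\langle\boldsymbol\Delta,\mathbf E\rangle.$$

The right side lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $z\mapsto\cosh(\zeta\sqrt z)$ is increasing and convex. Therefore

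$$\mathbb E\cosh(\zeta\|\boldsymbol\Delta+\mathbf E\|)\le\cosh(\zeta a)\cosh(\zeta b)\le\cosh(\zeta a)\,e^{\zeta^2b^2/2}. \tag{10}$$

By nonexpansiveness,

$$\|\mathbf S_\tau-\mathbf Y_\tau\|\le\Big\|\mathbf S_{\tau-1}-\mathbf Y_{\tau-1}+\frac{w_\tau}{D}\sum_{l=1}^D(\mathbf a_{\tau,l}\mathbf a_{\tau,l}^\top-\mathbf K)\Big\|.$$

Moreover $\|\mathbf a\mathbf a^\top-\mathbf K\|^2\le\|\mathbf a\|^4+(\operatorname{Tr}\mathbf K)^2\le2\kappa^2$. Applying (10) conditionally, once for each feature, gives

$$\mathbb E\cosh(\zeta\|\mathbf S_t-\mathbf Y_t\|)\le\exp(\zeta^2\kappa^2V/D).$$

Markov's inequality with $\zeta=\sqrt{Dy/(\kappa^2V)}$ completes the proof. □

Theorem 1 is now proved by chaining these lemmas over blocks that double in weight going backward in time.

**Blocks.** Let $L=W_t-W_s$, $t_0=t$ and $t_1=s$. For $i\ge2$, as long as $t_{i-1}>0$, let $t_i$ be the largest integer in $[0,t_{i-1})$ with $W_{t_{i-1}}-W_{t_i}\ge2^{i-1}L$. Set $t_i=0$ if there is no such integer. Let $m$ be the first index with $t_m=0$.

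Block $i$ is $(t_i,t_{i-1}]$, and its total weight is denoted by $L_i$. Every single weight up to time $t$ is at most $w_t\le L$. Hence

$$L_1=L,\qquad L_i\ge2^{i-1}L\ \ (i<m),\qquad L_i\le2^iL\ \ (i\le m).$$

On block $i$, run (7) from $\mathbf S_{t_i}$. Let $(\mathbf X_i,\mathbf u_i)$ be its final state and velocity, and put $e_i=\|\mathbf S_{t_{i-1}}-\mathbf X_i\|$. The oldest block starts at $\mathbf 0$, where (7) has the solution $\mathbf Y_\tau=W_\tau\mathbf Z^*$. Thus $\mathbf u_m=\mathbf Z^*$.

**Deterministic estimate.** Define $\Theta^2=\sum_{i=2}^me_i^2/L_{i-1}^2$, with $\Theta\ge0$. We claim that

$$\|\mathbf S_t-\mathbf S_s-L\mathbf Z^*\|\le e_1+3L\Theta. \tag{11}$$

If $m=1$, the left side equals $e_1$. Suppose that $m\ge2$. Lemma 1 on block $i<m$, with the pair $(\mathbf X_{i+1},\mathbf u_{i+1})$, gives

$$\|\mathbf u_i\|^2\le\|\mathbf u_{i+1}\|^2+e_{i+1}^2/L_i^2.$$

Summing over $2\le i<m$ gives

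$$\|\mathbf u_2\|^2-\|\mathbf Z^*\|^2\le\Theta^2-e_2^2/L^2.$$

By (9), $\|\mathbf u_2-\mathbf Z^*\|\le\Theta$ and $\|\mathbf u_1\|\ge\|\mathbf Z^*\|$. Lemma 1 on block 1 then gives

$$\|\mathbf X_1-\mathbf X_2-L\mathbf u_2\|^2\le L^2(\|\mathbf u_2\|^2-\|\mathbf u_1\|^2)+e_2^2\le L^2\Theta^2.$$

Also $e_2\le L\Theta$. Now (11) follows from the decomposition

$$\mathbf S_t-\mathbf S_s-L\mathbf Z^*=(\mathbf S_t-\mathbf X_1)+(\mathbf X_1-\mathbf X_2-L\mathbf u_2)+(\mathbf X_2-\mathbf S_s)+L(\mathbf u_2-\mathbf Z^*).$$

**Probability estimate.** Apply Lemma 2 to block $i$ with parameter $y+i\le(1+i)y$, noting that $V\le w_tL_i$ there. The total failure probability is at most $2\sum_{i\ge1}e^{-y-i}\le2e^{-y}$. Put $h^2=\kappa^2w_tLy/D$. Outside the failure event, $e_1^2\le8h^2$ and

$$L^2\Theta^2\le\sum_{i\ge2}\frac{4h^2\,2^i(1+i)}{4^{i-2}}=128h^2.$$

Since $\sqrt8+3\sqrt{128}<37$, inequality (11) gives $\|\mathbf S_t-\mathbf S_s-L\mathbf Z^*\|\le37h$. Dividing by $L$ and restoring $\lambda$ proves the theorem. □

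## B PROOF OF THEOREM 2

Again let $\lambda=1$, and put $j=\lceil2\kappa\rceil$. The first step shows that a large rank forces a long busy period of queue $j$.

**Lemma 3.** *Let $r\ge3\kappa+1$ be an integer, and suppose that $r_t\ge r$. For $i\le r$, let $s_i$ be the last time before $t$ at which $\sigma_i$ is zero. Then*

$$W_t-W_{s_j}\ge L^*:=\frac{w_t\kappa q^r}{512D}.$$

*Proof.* The times $s_i$ exist because $\mathbf S_0=\mathbf 0$. They satisfy $s_1\le\dots\le s_r<t$. Put $L_i=W_t-W_{s_i}$ and $\Lambda_i=\sum_{l=i}^rL_l$.

Queue $l$ is positive throughout $(s_l,t]$, so (5) gives

$$0<\sigma_l(t)=\sum_{s_l<\tau\le t}w_\tau f_l(\tau)-L_l.$$

Sum this over $l\ge i$. All the intervals involved lie in $(s_i,t]$, and the total inflow is at most $\kappa$. Hence $\Lambda_i\le\kappa L_i$. Since $L_i=\Lambda_i-\Lambda_{i+1}$, it follows that

$$\Lambda_i\ge q\Lambda_{i+1}\qquad(i<r).$$

The rank rises by at most $D$ per iteration and is at most $i-1$ at time $s_i$. Therefore $t-s_i\ge(r-i+1)/D$, and (2) gives $L_i\ge w_t(r-i+1)/(2D)$. With $h=\lceil\kappa\rceil$, this yields

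$$\Lambda_{r-h+1}\ge\frac{w_th(h+1)}{4D}\ge\frac{w_t\kappa^2}{4D}.$$

Because $h+j-1\le3\kappa+1\le r$ and $q^{3\kappa+1}\le128$,

$$L_j\ge\frac{\Lambda_j}{\kappa}\ge q^{\,r-h+1-j}\,\frac{w_t\kappa}{4D}\ge L^*.\qquad\square$$

It suffices to prove the tail bound for integer $r$. Put $y=2^{-21}q^r$. If $y<1$, the bound is trivial. Otherwise $q^r>128$, so $r\ge3\kappa+1$ and Lemma 3 applies.

If $W_t<L^*$, the event $r_t\ge r$ is impossible. Otherwise let $s<t$ be the largest index with $L:=W_t-W_s\ge L^*$. This index is deterministic. On the event $r_t\ge r$, Lemma 3 gives $s\ge s_j$, so the first $j$ queues are positive throughout $(s,t]$.

Let $F(\mathbf S)$ be the sum of the $j$ largest eigenvalues of $\mathbf S$. On this event, (5) gives

$$F(\mathbf S_t)\le F(\mathbf S_s)-(j-\kappa)L.$$

Now write $\mathbf S_t=\mathbf S_s+L\mathbf Z^*+\boldsymbol\Delta$. The function $F(\mathbf S)$ is the maximum of $\langle\mathbf P,\mathbf S\rangle$ over rank-$j$ orthogonal projectors, and $\mathbf Z^*\succeq\mathbf 0$. Hence

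$$F(\mathbf S_t)\ge F(\mathbf S_s)-\sqrt j\,\|\boldsymbol\Delta\|_F.$$

Combining the two inequalities and using $j\ge2\kappa$ gives

$$\|\boldsymbol\Delta\|_F\ge\frac{j-\kappa}{\sqrt j}L\ge L\sqrt{\kappa/2}>37\kappa\sqrt{w_tLy/D}.$$

The last step uses $L\ge L^*$ and $2\cdot37^2\cdot512<2^{21}$. By Theorem 1, this has probability at most $2e^{-y}$, which proves the tail bound.

Since $q^{15\kappa}\ge e^{15}>2^{21}$, the tail bound implies

$$\Pr(r_t\ge15\kappa+z)\le3\exp(-q^z)\qquad(z\ge0).$$

Integrating with $q^z\ge1+z/\kappa$ gives $\mathbb E\,r_t\le15\kappa+3\kappa/e\le17\kappa$. Taking $q^z=\ln(3T/\rho)$ and a union bound over $t\le T$ gives the bound on $R_T$. □

## C PROOF OF THEOREM 3

The upper bounds follow from Theorem 2, conditionally on the data, with $\kappa=2/\theta$ and $\rho=1/T$. The lower bounds use the following lemma.

### C.1 Raising the Rank from an Arbitrary State

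**Lemma 4.** *Let $r\ge1$ be an integer, let $\alpha,\delta\in(0,1)$ and $\kappa',p>0$, and suppose that*

$$\beta:=1-\frac{\alpha+\delta}{1-\delta}-\frac1{(1-\delta)^2\kappa'}-\delta>0.$$

*Suppose also that for every subspace $U$ of dimension less than $r$ there is a vector $\mathbf z$ with*

$$\|\mathbf z\|^2\ge\kappa'\lambda,\qquad\|\mathbf P_U\mathbf z\|<\alpha\|\mathbf z\|,\qquad\Pr(\|\mathbf a-\mathbf z\|\le\delta\|\mathbf z\|)\ge p. \tag{12}$$

*Put $n=\lceil3r\beta^{-r}/\delta\rceil$. For every $s\ge n$, conditionally on the run up to time $s$, the rank is at least $r$ at some time in $(s,s+n]$ with probability at least $p^{Dn}$.*

*Proof.* Let $\lambda=1$ and $w=w_s$. Since $s\ge n$, all weights in $(s,s+n]$ lie in $[w,2w]$. Define

$$\ell_i=(2w/\delta)\beta^{i-r}\qquad(0\le i\le r).$$

The argument has stages $i=0,\dots,r-1$. Stage $i$ begins in a state $\mathbf S$ with at least $i$ eigenvalues of size at least $\ell_i$. For $i=0$ this is no restriction.

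Let $U$ be spanned by $i$ leading eigenvectors of $\mathbf S$, so that $\mathbf S\succeq\ell_i\mathbf P_U$. Choose $\mathbf z$ as in (12). The choice can be made measurably: because the middle inequality is strict, it suffices to search a countable dense subset of the vectors satisfying the other two.

The stage is the shortest run of iterations whose total weight $L$ is at least $\ell_i/((1-\delta)^2\kappa')$. Since $\beta>0$ implies $(1-\delta)^2\kappa'>1$, the stage takes at most $\ell_i/w+1\le3\beta^{-r}/\delta$ iterations. All stages therefore fit in $(s,s+n]$, and

$$L\le\frac{\ell_i}{(1-\delta)^2\kappa'}+2w.$$

Call the stage successful if each of its features is within $\delta\|\mathbf z\|$ of $\mathbf z$. In that case their weighted mean $\bar{\mathbf a}$ is also within this distance. Hence $L\|\bar{\mathbf a}\|^2\ge\ell_i$, and the unit vector $\mathbf e=\bar{\mathbf a}/\|\bar{\mathbf a}\|$ satisfies

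$$\|\mathbf P_U\mathbf e\|\le\frac{\alpha+\delta}{1-\delta}<1.$$

By Jensen's inequality, $\sum_\tau w_\tau\boldsymbol\xi_\tau\succeq L\bar{\mathbf a}\bar{\mathbf a}^\top$, where the sum runs over the stage. Using $\mathbf A_+\succeq\mathbf A$ at each step of (4), the state $\mathbf S'$ at the end of the stage satisfies

$$\mathbf S'\succeq\mathbf S+L\bar{\mathbf a}\bar{\mathbf a}^\top-L\mathbf I\succeq\ell_i(\mathbf P_U+\mathbf e\mathbf e^\top)-L\mathbf I.$$

The $(i+1)$-th largest eigenvalue of $\mathbf P_U+\mathbf e\mathbf e^\top$ is $1-\|\mathbf P_U\mathbf e\|$. Since $2w\le\delta\ell_i$, the $(i+1)$-th largest eigenvalue of $\mathbf S'$ is at least

$$\ell_i\Big(1-\frac{\alpha+\delta}{1-\delta}\Big)-L\ge\beta\ell_i=\ell_{i+1}.$$

If all stages succeed, the rank is at least $r$. This constrains at most $Dn$ features, and each meets its constraint with conditional probability at least $p$. □

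Applying the lemma to the consecutive intervals $(n,2n],(2n,3n],\dots$ gives

$$\Pr(R_T<r)\le\exp\big(-p^{Dn}(\lfloor T/n\rfloor-1)\big). \tag{13}$$

### C.2 Choice of Parameters

Let $\nu=1$ for part 1) and $\nu=2$ for part 2). Fix $\varepsilon\in(0,1/2)$. Take $\kappa'=\nu/\theta$ and $\alpha=\delta$, with $\delta$ a constant small enough that $\beta>0$. Set

$$r=\left\lfloor\frac{(1-2\varepsilon)\ln\ln T}{\ln(1/\beta)}\right\rfloor,\qquad\Omega=(\ln T)^{\varepsilon/2}.$$

Sections C.3 and C.4 show that, with probability tending to one over the data, (12) holds with $\ln(1/p)=O(\Omega^2)$. Given this,

$$Dn\ln(1/p)=O\big((\ln T)^{1-\varepsilon}\ln\ln T\big)=o(\ln T),$$

so the right side of (13) tends to zero. As $\delta\to0$, we have $\beta\to1-\theta/\nu$. Letting $\delta$ and $\varepsilon$ be small therefore gives the lower constant $c(\theta/\nu)$, as required.

Both cases use one small-ball estimate. By the law of large numbers, there are constants $\Gamma,\gamma_0,\gamma_1>0$ such that, with probability tending to one,

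$$\frac1N\sum_i\|\mathbf x_i\|^2\le\Gamma^2,\qquad\gamma_0\le\gamma\le\gamma_1.$$

On this event,

$$\|\mathbf a(\boldsymbol\omega',b')-\mathbf a(\boldsymbol\omega,b)\|\le\sqrt{2N}\,\big(\Gamma\|\boldsymbol\omega'-\boldsymbol\omega\|+|b'-b|\big).$$

Suppose that $\|\boldsymbol\omega\|\le\sqrt{8d}\,\Omega$. The Gaussian density in (3) is at least $e^{-O(\Omega^2)}$ on the ball of radius $\delta/(4\Gamma)$ around $\boldsymbol\omega$. The random phase is within $\delta/4$ of $b$, modulo $2\pi$, with constant probability. Thus, uniformly over such $(\boldsymbol\omega,b)$,

$$\Pr\Big(\|\mathbf a-\mathbf a(\boldsymbol\omega,b)\|\le\tfrac\delta2\sqrt{2N}\Big)\ge e^{-O(\Omega^2)}. \tag{14}$$

### C.3 Regular Distributions

Consider the auxiliary vector $\mathbf z=\mathbf a(\boldsymbol\omega,b)$, with $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\Omega^2\mathbf I)$ and $b$ uniform. Given the data, its second moment matrix $\mathbf H$ has entries $\exp(-\Omega^2\|\mathbf x_i-\mathbf x_j\|^2/2)$. Averaging over the data,

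$$\frac{\mathbb E\|\mathbf H\|_F^2}{N^2}\le\frac1N+e^{-\Omega}+\Pr\big(\|\mathbf x-\mathbf x'\|\le\Omega^{-1/2}\big).$$

Finite logarithmic energy implies that the last term is $o(1/\ln\Omega)$. The right side is therefore $o(1/\ln\ln T)$. Since $r=O(\ln\ln T)$, with probability tending to one,

$$\sqrt r\,\|\mathbf H\|_F\le\delta^2N/8.$$

Fix such data and any subspace $U$ of dimension less than $r$. Three facts hold for the auxiliary vector:

1) $\Pr(\|\mathbf P_U\mathbf z\|^2\ge\delta^2N)\le1/8$, because $\mathbb E\|\mathbf P_U\mathbf z\|^2=\langle\mathbf P_U,\mathbf H\rangle\le\sqrt r\,\|\mathbf H\|_F$.

2) $\Pr(\|\boldsymbol\omega\|^2>8d\Omega^2)\le1/8$, by Markov's inequality.

3) $\Pr(\|\mathbf z\|^2\ge N)\ge1/2$, because $\|\mathbf a(\boldsymbol\omega,b)\|^2+\|\mathbf a(\boldsymbol\omega,b+\pi/2)\|^2=2N$.

Hence some $(\boldsymbol\omega,b)$ has $\|\boldsymbol\omega\|\le\sqrt{8d}\,\Omega$, $\|\mathbf z\|^2\ge N=\kappa'\lambda$ and $\|\mathbf P_U\mathbf z\|<\delta\|\mathbf z\|$. Inequality (14) supplies the last condition in (12). This proves part 1).

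### C.4 The Distribution $\mu_*$

Let $m$ be the least integer with $2^m\ge r^2$, and let $B_{i,j}$ be the $j$-th bit of sample $i$ in (6). For $J\subseteq\{m+1,\dots,2m\}$, define

$$\omega_J=\sum_{j\in J}2^{j^2},\qquad\mathbf z_J=\Big(\sqrt2\,(-1)^{\sum_{j\in J}B_{i,j}}\Big)_{i=1}^N.$$

Then $\|\mathbf z_J\|^2=2N=\kappa'\lambda$.

The number $2^{j^2}x_i/\pi$ is the sum of an even integer, the bit $B_{i,j}$, and a remainder in $[0,4^{-j}]$. Summing over $j\in J$ shows that, for large $T$,

$$\|\mathbf a(\omega_J,0)-\mathbf z_J\|\le\frac\pi3\,4^{-m}\|\mathbf z_J\|\le\frac\delta2\|\mathbf z_J\|.$$

Moreover, $\omega_J\le2^{4m^2+1}=\exp(O((\ln\ln\ln T)^2))\le\Omega$ for large $T$. By (14), every $\mathbf z_J$ satisfies the last condition in (12).

Let $\mathbf H$ be the average of $\mathbf z_J\mathbf z_J^\top$ over all $J$. An entry of $\mathbf H$ equals 2 if the two samples agree in bits $m+1,\dots,2m$, and it equals 0 otherwise. Therefore

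$$\mathbb E\|\mathbf H\|_F^2\le4N+4N^22^{-m}=o(N^2/r).$$

With probability tending to one, $\sqrt r\,\|\mathbf H\|_F<2\delta^2N$. For every $U$ of dimension less than $r$, the average of $\|\mathbf P_U\mathbf z_J\|^2$ over $J$ is then less than $2\delta^2N$. Hence some $\mathbf z_J$ satisfies all of (12). This proves part 2). □

## D PROOF OF THEOREM 4

Condition on $\boldsymbol\xi_1$, which fixes $\lambda$. Put $\kappa'=2N/\lambda\ge2$ and $r=\lceil(1-1/\kappa')^2N\rceil$. Choose $\alpha$ with

$$\sqrt{(r-1)/N}<\alpha<1-1/\kappa',$$

and then choose $\delta$ small enough that $\beta>0$ in Lemma 4.

By the hypothesis, there is a direction $\boldsymbol\omega_0$ for which the numbers $\boldsymbol\omega_0^\top\mathbf x_i$ are rationally independent, since only countably many hyperplanes must be avoided. Kronecker's theorem states that the real multiples of a vector with rationally independent coordinates are dense in the torus $(\mathbb R/2\pi\mathbb Z)^N$. Thus $\mathbf a(\boldsymbol\omega,0)$ comes arbitrarily close to each $\mathbf z\in\{\pm\sqrt2\}^N$.

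The feature map is continuous and $(\boldsymbol\omega,b)$ has a positive density. Hence the last condition in (12) holds for all of these finitely many vectors $\mathbf z$, with a common $p>0$.

Each such vector has $\|\mathbf z\|^2=2N=\kappa'\lambda$. If $\dim U<r$, the average of $\|\mathbf P_U\mathbf z\|^2$ over them is $2\dim U<\alpha^2\cdot2N$. So one of them satisfies (12).

By Lemma 4, each of the intervals $(n,2n],(2n,3n],\dots$ contains a time with rank at least $r$, with conditional probability at least $p^{Dn}>0$. The conditional Borel–Cantelli lemma shows that this happens infinitely often almost surely. □
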